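# Actuator noise sets the robustness margin of continuous-time policy iteration with nonlinear policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration with imprecise policy evaluation has been proposed as a model of human motor learning because it provably tolerates small errors. That guarantee concerns linear systems and errors that are linear in the state. This paper shows that, once policies may be nonlinear, robustness depends on the noise. Consider any noise-free, controllable, underactuated linear quadratic regulator with positive definite weights. Suitably chosen smooth errors of arbitrarily small uniform relative size lead from its optimal policy to policies that cost any prescribed factor more on an open set of states. Noise restores robustness for undiscounted control-affine problems with quadratic control cost and convex control constraints, provided the policies have $C^2$ costs. Suppose the noise covariance does not depend on the policy and, in every actuated direction, is at least $\nu\le 1/8$ times the cost of a benchmark policy, such as the optimal one. If the initial cost is at most $M$ times the benchmark cost, and the relative error energy along the learner's own trajectories is at most $\delta^2\le\nu/(20M)$, then the cost ratio is asymptotically at most $1+12\delta^2$. No other property of the plant enters. A scalar example shows that the margin $\nu/M$, for this error measure, and the iteration count $M/\nu$ are optimal up to universal constants. Control-dependent noise is covered when exploration noise holds the total covariance fixed.

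## 1 Introduction

Optimal feedback control accounts for many regularities of goal-directed movement (Harris and Wolpert 1998; Todorov and Jordan 2002). It leaves open how the central nervous system (CNS) finds a good policy from imprecise data. Pang et al. (2022) proposed that the CNS performs an inexact version of the policy iteration of Kleinman (1968). Their explanation rests on a theorem of Pang et al. (2021): for the linear quadratic regulator (LQR), small errors in every iteration lead to a small neighborhood of the optimal gain. In that account, motor noise causes the errors, and learning succeeds in spite of it.

The errors in that theorem are matrices, so every policy is exactly linear. Neither a nervous system nor a general function approximator has this property, and limbs are not linear. The underlying question is therefore whether continuous-time policy iteration tolerates small errors that are arbitrary functions of the state.

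Earlier work does not settle this question. The classical error bound for Markov decision processes (Bertsekas and Tsitsiklis 1996) degenerates as the time step vanishes. Approximation results for the nonlinear iteration of Saridis and Lee (1979) fix the number of iterations before choosing the accuracy (Beard et al. 1997; Jiang and Jiang 2017). Kerimkulov et al. (2020) proved convergence and stability on a finite horizon, assuming an invertible diffusion matrix and a drift that is bounded relative to it. Ma et al. (2024) obtained super-exponential rates for nondegenerate entropy-regularized problems with a finite horizon or a large discount. Tang et al. (2023) showed that numerical viscosity makes policy iteration converge for deterministic finite-horizon problems, and Yang and Kim (2026) bounded the propagation of errors in a related scheme. These results do not say whether noise is necessary for robustness. Nor do they cover the usual model of reaching, which has no discount, unbounded states and controls, and noise that acts only on the actuators and vanishes at the target.

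This paper proves three results. Theorem 1 gives a robustness margin and a convergence rate, with plant-independent constants, for control-affine problems whose actuators carry a policy-independent noise floor. Theorem 2 shows that both are sharp up to constant factors. Theorem 3 shows that the noise cannot be dispensed with, even for the LQR. On every controllable underactuated plant, arbitrarily small errors can make the noise-free iteration unlearn the optimal policy by an arbitrarily large amount.

Section 2 formulates the problem and states the theorems. Section 3 applies them to linear models of arm movement. Section 4 discusses their meaning and limits, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Theory of robust policy iteration with nonlinear policies

### 2.1 Problem formulation

On an open set $X\subset\mathbb R^n$, consider the system

$$dx=(f(x)+g(x)u)\,dt+\sigma(x)\,dw,\qquad u\in U(x), \tag{1}$$

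where $w$ is a standard Brownian motion and $f,g,\sigma$ are continuous. The sets $U(x)\subset\mathbb R^m$ are nonempty, closed and convex, and depend measurably on $x$. The covariance $S=\sigma\sigma^T$ may be singular. The running cost is

$$\ell(x,u)=q(x)+|u|^2,$$

with $q\ge0$ continuous. A control cost $u^TRu$ with $R>0$ is reduced to this form by taking $R^{1/2}u$ as the input.

A *policy* is a continuous map $u$ with $u(x)\in U(x)$ for which (1) has, from every initial state, a weak solution that is unique in law up to its lifetime $\zeta$ in $X$. Its cost is

$$V_u(x)=\mathbb E_x^u\int_0^\zeta \ell(x_t,u(x_t))\,dt .$$

Regulation to the origin corresponds to $X=\mathbb R^n\setminus\{0\}$. Write

$$\mathcal L^vV=\nabla V\cdot(f+gv)+\tfrac12\operatorname{tr}(S\nabla^2V).$$

A policy is *admissible* if $V_u$ is finite, belongs to $C^2(X)$, and satisfies

$$\ell(x,u(x))+\mathcal L^{u(x)}V_u(x)=0 . \tag{2}$$

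Control-dependent noise fits into (1) as follows. Let the actuators receive $u\,dt+\sum_kC_ku\,dw_k$, and fix a continuous covariance budget $\Sigma(x)\ge0$. Restrict the commands to the closed convex set

$$U(x)=\Big\{u:\ \sum_kC_kuu^TC_k^T\le\Sigma(x)\Big\}, \tag{3}$$

and add independent white exploration noise of covariance $\Sigma(x)-\sum_kC_kuu^TC_k^T$. The result is (1) with $S=g\Sigma g^T$.

### 2.2 Policy iteration

Let $\Pi_x$ be the Euclidean projection onto $U(x)$. For $V\in C^2(X)$, put $p=-\frac12g^T\nabla V$. The function $v\mapsto\ell+\mathcal L^vV$ is minimized over $U(x)$ at $\Pi_xp$. At any $v\in U(x)$ it exceeds its minimum by

$$D_x(v,p)=|v-p|^2-|\Pi_xp-p|^2\ \ge\ |v-\Pi_xp|^2 . \tag{4}$$

Since $\nabla_pD_x=2(\Pi_xp-v)$, inequality (4) shows that $\sqrt{D_x(v,\cdot)}$ is 1-Lipschitz.

**Algorithm 1 (Inexact policy iteration)**

1. Choose an admissible policy $u_1$ and set $i=1$.
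2. (Inexact policy evaluation) Form an estimate $\hat p_i$ of $p_i=-\frac12g^T\nabla V_i$, where $V_i=V_{u_i}$.
3. (Policy update) Put $u_{i+1}(x)=\Pi_x\hat p_i(x)$.
4. Increase $i$ by one and return to Step 2.

A *run* is a sequence of admissible policies generated in this way. It is *exact* if $\hat p_i=p_i$ for all $i$. The error of step $i$ is the least $\delta_i\ge0$ such that

$$\mathbb E_x^{u_{i+1}}\int_0^\zeta D_{x_t}\big(u_{i+1}(x_t),p_i(x_t)\big)\,dt\le\delta_i^2\,V_{i+1}(x)\qquad\text{for all }x\in X. \tag{5}$$

The integrand is at most $|\hat p_i-p_i|^2$, with equality when $U(x)=\mathbb R^m$. Thus $\delta_i^2$ is the relative energy of the error along the movements that the learner makes. In particular, $\delta_i\le\delta$ whenever the error is uniformly small in the sense that

$$|\hat p_i(x)-p_i(x)|^2\le\delta^2q(x)\qquad\text{for all }x\in X. \tag{6}$$

**Remark 1** Under (6) with $\delta<1$, Itô's formula for $V_i$ gives $V_{i+1}\le V_i/(1-\delta^2)$, so finiteness of the cost is automatic. For smooth data and policies, smoothness of the cost follows from the theorem of Hörmander (1967) whenever its bracket condition holds.

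### 2.3 Robust policy iteration

Fix an admissible *benchmark* policy whose cost $V^\circ$ is positive on $X$. An optimal policy is the natural choice, but optimality is not required. Performance is measured by

$$y_i=\sup_{x\in X}\Big(\frac{V_i(x)}{V^\circ(x)}-1\Big)_+ .$$

**Assumption 1** There is $\nu\in(0,1/8]$ such that $S(x)\ge\nu\,V^\circ(x)\,g(x)g(x)^T$ for all $x\in X$.

**Remark 2** The number $\nu$ is dimensionless. When $V^\circ$ is quadratic, Assumption 1 asks for actuator noise whose amplitude is at least proportional to the distance from the target. It is a one-sided, relative version of the relation between noise and control cost used in path integral control (Kappen 2005). If the inequality holds with some $\nu>1/8$, it also holds with $\nu=1/8$.

The analysis is based on the following lemma, in which $x$ is fixed and omitted.

**Lemma 1** *Let $1\le s\le\rho$ and $(\rho-s)^2\le(s-1)/4$. Then, for all $p,p^\circ\in\mathbb R^m$ and $v\in U$,*

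$$sD(v,p^\circ)-(s-1)|v|^2\le4D(v,p)+2|p-\rho p^\circ|^2 .$$

*Proof* Let $H(p)=\max_{v\in U}(2v\cdot p-|v|^2)$. Then $D(v,p)=|v|^2-2v\cdot p+H(p)$ and $\nabla H=2\Pi$. The left-hand side of the claim equals

$$D(v,sp^\circ)-\big[H(sp^\circ)-sH(p^\circ)\big]. \tag{7}$$

For $\tau>0$, put $w_\tau=\Pi(\tau p^\circ)$ and $\omega(\tau)=|w_\tau|/\tau$. The function $\omega$ is nonincreasing (Gafni and Bertsekas 1984). Indeed, for $\tau<\tau'$ the variational inequalities of the two projections give $(w_{\tau'}/\tau'-w_\tau/\tau)\cdot(w_{\tau'}-w_\tau)\le0$. By Cauchy–Schwarz, $(\omega(\tau')-\omega(\tau))(|w_{\tau'}|-|w_\tau|)\le0$, which excludes $\omega(\tau')>\omega(\tau)$.

The derivative of $H(\tau p^\circ)/\tau$ is $\omega(\tau)^2$. Hence the bracket in (7) is at least $(s-1)\omega(s)^2$.

Next let $d(\tau)=D(v,\tau p^\circ)$. By (4),

$$\tau d'=d+|w_\tau|^2-|v|^2=d-|v-w_\tau|^2-2w_\tau\cdot(v-w_\tau)\ge-2|w_\tau|\sqrt d .$$

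Integrating from $s$ to $\rho$ and using the Lipschitz property of $\sqrt D$ gives

$$\sqrt{d(s)}\le\sqrt{D(v,p)}+|p-\rho p^\circ|+(\rho-s)\,\omega(s).$$

Since $(a+b+c)^2\le4a^2+2b^2+4c^2$, it follows that

$$d(s)\le4D(v,p)+2|p-\rho p^\circ|^2+(s-1)\omega(s)^2 .$$

Substitution in (7) proves the claim. ∎

The first main result is proved in Appendix A.

**Theorem 1** *Under Assumption 1, consider a run of Algorithm 1.*

*(i) If $y_i<\infty$ and $\delta_i<1/2$, then*

$$(1-4\delta_i^2)(1+y_{i+1})\le1+y_i-\nu\big(1-e^{-y_i/\nu}\big). \tag{8}$$

*Suppose further that $1+y_1\le M<\infty$ and that $\delta_i\le\delta$ for all $i$, where*

$$\delta^2\le\frac{\nu}{20M}. \tag{9}$$

*Put $i_0=1+\lceil4y_1/\nu\rceil$. Then the following hold.*

*(ii) $y_i\le\max(y_1,\nu)$ for all $i$, and $y_{i_0+k}\le2^{-k}\min(y_1,\nu)+12\delta^2$ for all $k\ge0$.*

*(iii) If $\delta_i\to0$, then $y_i\to0$.*

*(iv) If the run is exact, then $y_{i_0+k}\le2\nu\,2^{-2^k}$ for all $k\ge0$.*

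Policy iteration is a form of Newton's method (Puterman and Brumelle 1979). Inequality (8) says that the exact iteration does at least as well as Newton's method for the single scalar equation $e^{y/\nu}=1$, whatever the dimension and the dynamics. The noise level determines how much error is tolerated. The final accuracy $12\delta^2$ does not depend on it.

### 2.4 An example: scalar integrator

Let $\nu\in(0,1/8]$, $X=(0,\infty)$, $U=\mathbb R$, and

$$dx=u\,dt+\sqrt\nu\,x\,dw,\qquad q(x)=(1-\nu)x^2 . \tag{10}$$

The optimal policy $u=-x$ has cost $V^\circ=x^2$, and Assumption 1 holds with equality. The next theorem is proved in Appendix B.

**Theorem 2** *For every $M\ge2$, system (10) has an admissible policy $u_1$ with $1+y_1=M$ such that:*

*(i) the constant sequence $u_i=u_1$ is a run with $\delta_i^2\le27\nu/M$;*

*(ii) the exact run from $u_1$ exists and satisfies $y_i\ge y_1-6\nu i$ for all $i$.*

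Thus, for $M\ge2$, the plant-independent margin for $\delta^2$ lies between $\nu/(20M)$ and $27\nu/M$. The order $M/\nu$ of the transient in Theorem 1 cannot be improved either.

### 2.5 Loss of robustness without noise

Now let $X=\mathbb R^n\setminus\{0\}$, $U=\mathbb R^m$, $Q>0$, $\varsigma\ge0$, and

$$dx=(Ax+Bu)\,dt+\varsigma\,(x^TQx)^{1/2}B\,dw,\qquad q(x)=x^TQx . \tag{11}$$

For $\varsigma=0$ this is the LQR. Denote its optimal policy by $-K^*x$ and its optimal cost by $V^*=x^TP^*x$. The proof of the following theorem is in Appendix C.

**Theorem 3** *Let $(A,B)$ be controllable with $\operatorname{rank}B<n$, and let $\delta>0$ and $M>1$. There exist policies $u_1=-K^*x,u_2,u_3,\dots$ in $C^\infty(X)$, an integer $N$, and a state $x_0\neq0$ with the following properties.*

*(i) For $\varsigma=0$, the policies are globally exponentially stabilizing and form a run satisfying the uniform error bound (6). On a fixed neighborhood of $x_0$, $V_i>MV^*$ for all $i\ge N$.*

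*(ii) For all sufficiently small $\varsigma>0$, the policies $u_1,\dots,u_N$ form a finite run of the noisy problem satisfying (6), and their costs in that problem satisfy $V_N(x_0)>MV_1(x_0)$.*

The errors imitate a wall in the state space. Each update then improves the policy only among movements that stay on one side of the wall. An arbitrarily small error suffices to maintain the wall and to advance it slightly, and these small advances accumulate.

## 3 Consequences for motor learning and control

### 3.1 Arm movement without noise

The point-mass arm model of Pang et al. (2022) has six states and two inputs. It is controllable in the null, velocity-dependent and divergent force fields. Theorem 3(i) therefore applies to its noise-free nominal dynamics in all three fields. The robustness proved for that model relies on the errors being linear in the state.

The failure is easiest to interpret for the double integrator. There the wall is a limit on the speed of approach to the target. The learner stays stable and is almost greedy at every state in every trial, yet its movements become as slow as one wishes.

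### 3.2 Arm movement with control-dependent noise

Take $f=Ax$, $g=B$ and $q=x^TQx$ with $Q>0$. Use the construction (3) with $\Sigma(x)=(x^TWx)I_m$, where $W>0$.

**Corollary 1** *Let $K$ satisfy $\sum_k|C_kKx|^2\le x^TWx$ for all $x$, and let $P>0$ solve*

$$(A-BK)^TP+P(A-BK)+\operatorname{tr}(B^TPB)\,W+Q+K^TK=0 .$$

*Then Theorem 1 applies to every run, linear or not, with $V^\circ=x^TPx$ and $\nu=\min\{1/8,\lambda_{\min}(P^{-1}W)\}$.*

*Proof* The first condition gives $-Kx\in U(x)$. The Lyapunov equation shows that $-Kx$ is mean-square stabilizing with cost $x^TPx$. Finally, $S=(x^TWx)BB^T$ and $W\ge\nu P$. ∎

With $C_k=0$ and $W=\varsigma^2Q$ this is system (11), and $K=K^*$ meets the hypotheses for small $\varsigma>0$. Both regimes therefore occur for the same underactuated pair $(A,B)$, the same initial policy $-K^*x$ and the same class of errors (6). If $\delta$ is below a constant multiple of $\varsigma$, the cost never rises by more than the factor $1+12\delta^2$. If $\delta$ is fixed and $\varsigma\to0$, the worst-case rise is unbounded.

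## 4 Discussion

### 4.1 Robust reinforcement learning

The stability estimate of Kerimkulov et al. (2020) measures errors along the optimal trajectory and contains a factor that is exponential in the horizon. Theorem 1 measures errors along the learner's trajectories. It needs no horizon, discount, bound on the controls or uniform ellipticity. That viscosity helps convergence was already observed by Tang et al. (2023). Theorems 1–3 show that robustness can fail completely without it, and they determine the order of the margin that it guarantees.

The proof of Theorem 1 bounds the new cost by a concave function of the old cost and the benchmark cost. The Itô correction of this function pays for the difference between the two policies. The device is related to the logarithmic transformation of Fleming (1977) and to the exponential test functions of Kobylanski (2000).

### 4.2 Exploration noise

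In Pang et al. (2022), exploration is needed to make a least-squares problem well posed. The present results identify a second role for variability, which remains however accurate the estimates are. At any fixed positive error level, too little noise lets the errors accumulate, and enough noise prevents this. This is compatible with the observation that more variable subjects learn faster (Wu et al. 2014), although the theorems are statements about an algorithm and are not evidence about the CNS.

### 4.3 Limitations

Theorem 1 requires the total covariance to be independent of the policy. It does not cover control-dependent noise without the compensation in (3), which uses the matrices $C_k$. The errors in Theorems 2 and 3 are adversarial. The error in Theorem 2 is small in the sense of (5), but large on a short interval of states. For the narrower class (6) on a fixed plant, the exact order of the critical noise level is not determined here.

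## 5 Conclusion

With nonlinear policies, noise-free continuous-time policy iteration has no robustness margin on any controllable underactuated LQR. A policy-independent actuator noise of relative variance $\nu$ gives admissible runs of control-affine problems a margin of order $\nu/M$ for the error energy (5), and this order is optimal. In this model of motor learning, noise is a source of the errors and also the reason that they can be tolerated.

## Appendix A Proof of Theorem 1

**Part (i).** Write $V=V_i$, $p=p_i$, $y=y_i$, $p^\circ=-\frac12g^T\nabla V^\circ$ and $\rho=V/V^\circ\in[0,1+y]$. By (2), the minima over $U(x)$ of $\ell+\mathcal L^vV$ and $\ell+\mathcal L^vV^\circ$ are nonpositive. Hence, for all $v\in U(x)$,

$$\mathcal L^vV\le D(v,p)-\ell,\qquad \mathcal L^vV^\circ\le D(v,p^\circ)-\ell . \tag{12}$$

Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to one on $[1,\infty)$. For $\epsilon>0$, define

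$$a(z)=\chi(z/\epsilon)\,e^{(z-y)/\nu},\qquad F(\rho)=\rho-\int_0^{\rho-1}a(z)\,dz,\qquad \Phi=V^\circ F(V/V^\circ).$$

For $z\le y$ we have $0\le a\le1$ and $a'\ge a/\nu$. In particular, $0\le\Phi\le F(1+y)V^\circ$. The chain rule gives

$$\mathcal L^v\Phi=F'\,\mathcal L^vV+(F-\rho F')\,\mathcal L^vV^\circ+\frac{F''}{2V^\circ}(\nabla V-\rho\nabla V^\circ)^TS\,(\nabla V-\rho\nabla V^\circ). \tag{13}$$

We claim that

$$\ell+\mathcal L^v\Phi\le4D(v,p)\qquad\text{for all }x\in X,\ v\in U(x). \tag{14}$$

Where $\rho\le1$, (13) reduces to $\mathcal L^v\Phi=\mathcal L^vV$, and (14) follows from (12).

Where $z=\rho-1>0$, write $a=a(z)$ and put

$$h=\frac1{a}\int_0^za(t)\,dt,\qquad s=\rho-h .$$

Then $F'=1-a$ and $F-\rho F'=as$. Since $a(t)\le a\,e^{-(z-t)/\nu}$ for $t\le z$, we have $0\le h\le\nu\vartheta$, where $\vartheta=1-e^{-z/\nu}$. Also $z/\nu=-\log(1-\vartheta)\ge\vartheta+\vartheta^2/2$. Therefore

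$$s-1=z-h\ge\frac{\nu\vartheta^2}2\ge\frac{h^2}{2\nu}\ge4h^2,$$

so Lemma 1 applies.

By Assumption 1 and $F''=-a'\le-a/\nu$, the last term of (13) is at most $-2a|p-\rho p^\circ|^2$. Using (12), $\ell\ge|v|^2$ and Lemma 1,

$$\begin{aligned}\ell+\mathcal L^v\Phi&\le(1-a)D(v,p)+a\big[sD(v,p^\circ)-(s-1)\ell-2|p-\rho p^\circ|^2\big]\\&\le(1+3a)D(v,p).\end{aligned}$$

This proves (14).

Apply Itô's formula to $\Phi$ under $u_{i+1}$, stopping at time $j$ or on leaving the $j$th set of a compact exhaustion of $X$. Since $\Phi\ge0$, monotone convergence, (14) and (5) give

$$V_{i+1}\le\Phi+4\delta_i^2V_{i+1}\le F(1+y)V^\circ+4\delta_i^2V_{i+1}.$$

As $\epsilon\to0$, $F(1+y)$ tends to $1+y-\nu(1-e^{-y/\nu})$. This limit is at least one, so (8) follows, including when $y_{i+1}=0$.

**Parts (ii)–(iv).** We have $1-e^{-t}\ge t/(1+t)$ for $t\ge0$, and $(1-4\delta_i^2)^{-1}\le1+5\delta_i^2$ by (9). Hence (8) implies

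$$y_{i+1}\le\frac{y_i^2}{y_i+\nu}+5\delta_i^2(1+y_i).$$

If $\nu\le y_i\le y_1$, this gives $y_{i+1}\le y_i-\nu/2+\nu/4=y_i-\nu/4$. If $y_i\le\nu$, it gives

$$y_{i+1}\le y_i/2+6\delta_i^2\le\nu .$$

So the sequence decreases until it enters $[0,\nu]$, enters by index $i_0$, and stays there. Iterating the last inequality proves (ii) and (iii). For an exact run, (8) gives $y_{i+1}/(2\nu)\le(y_i/(2\nu))^2$, which proves (iv). ∎

## Appendix B Proof of Theorem 2

**A class of policies.** Put $\tau=-\log x$ and $b=2-\nu$. Consider $u=-(1+\mu(\tau))x$, where $\mu$ is continuous, bounded, nonnegative and zero for $\tau\le0$. Under this policy,

$$d\tau=m(\tau)\,dt-\sqrt\nu\,dw,\qquad m=1+\nu/2+\mu,$$

which is well posed for all time. Let $\kappa$ be the solution, vanishing for $\tau\le0$, of

$$\nu\kappa'=\mu^2-(b+2\mu)\kappa=(\mu-\kappa)^2-\kappa^2-b\kappa . \tag{15}$$

It is bounded and nonnegative. Define

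$$V(x)=x^2(1+Y(\tau)),\qquad Y(\tau)=2\int_\tau^\infty e^{-2(t-\tau)}\kappa(t)\,dt .$$

Then $dV/dx=2x(1+\kappa)$, and (15) is exactly (2). Both $V$ and $x\,dV/dx$ are $O(x^2)$, and $x_t$ is dominated by a geometric Brownian motion with second moment $x^2e^{-bt}$. Itô's formula therefore shows that $V=V_u$. Thus $u$ is admissible, its excess cost is $\sup Y$, and an exact update replaces $\mu$ by $\kappa$.

**The initial policy.** For $\tau>0$, the function $\kappa_0(\tau)=b/(e^{b\tau/\nu}-1)$ satisfies

$$\nu\kappa_0'=-\kappa_0^2-b\kappa_0,\qquad \nu/\tau-b/2\le\kappa_0\le\nu/\tau .$$

For $\theta>0$, let $\chi$ equal $0$ for $\tau\le\theta$, $\sin^2\big(\pi(\tau-\theta)/(2\theta)\big)$ on $[\theta,2\theta]$, and $1$ for $\tau\ge2\theta$. Put $\kappa_1=\chi\kappa_0$ and

$$r=\nu\kappa_1'+\kappa_1^2+b\kappa_1=\kappa_0\big[\nu\chi'-\kappa_0\chi(1-\chi)\big].$$

Since $\chi'=(\pi/\theta)\sqrt{\chi(1-\chi)}$, the function $r$ is continuous, is supported in $[\theta,2\theta]$, and satisfies $0\le r\le\pi\nu^2/(2\theta^2)$. Let $u_1$ correspond to $\mu=\kappa_1+\sqrt r$. Then $\kappa_1$ solves (15).

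The number $\sup Y$ is continuous in $\theta$. It tends to $\infty$ as $\theta\to0$ and to $0$ as $\theta\to\infty$. Choose $\theta$ so that $\sup Y=M-1$. The supremum is attained at some $\tau_*$, and $Y'=2(Y-\kappa_1)$ gives $\kappa_1(\tau_*)=M-1\ge1$. Hence

$$\theta\le\tau_*\le\nu\le1/8 .$$

**Part (i).** For the constant sequence, the integrand in (5) is $x^2r\le r$. Define $G$ by $G(\infty)=0$ and

$$G'(\tau)=-\frac2\nu\int_{-\infty}^\tau r(t)\exp\Big(-\frac2\nu\int_t^\tau m\Big)dt .$$

Then $G\ge0$ and $\frac\nu2G''+mG'=-r$, so $G$ bounds the left-hand side of (5).

We have $m>0$ everywhere, and $m\ge\nu+\nu/\tau$ for $\tau\ge2\theta$. Consequently, for $\tau\ge\theta$,

$$-G'(\tau)\le\frac{\pi\nu}\theta\Big(\frac{2\theta}\tau\Big)^2e^{-2(\tau-2\theta)},\qquad G(\tau)\le4\pi e^{1/2}\,\nu\,\frac\theta\tau\,x^2\le21\,\nu\,\frac\theta\tau\,x^2 .$$

If $\theta\le\tau\le\tau_*$, then $Y(\tau)\ge e^{-1/4}Y(\tau_*)$. If $\tau>\tau_*$, then $Y'\ge-2\nu/\tau$ gives

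$$M\le1+Y(\tau)+2\nu\log(\tau/\theta)\le(\tau/\theta)(1+Y(\tau)).$$

In both cases $M\theta/\tau\le e^{1/4}(1+Y(\tau))$. Hence $G\le27(\nu/M)V_1$ for $\tau\ge\theta$. The same bound holds for $\tau<\theta$, because $G$ is constant there and $V_1$ increases with $x$.

**Part (ii).** Let $\kappa_i$ belong to the $i$th policy of the exact run. By (15),

$$\nu\kappa_{i+1}'=\kappa_i^2-(b+2\kappa_i)\kappa_{i+1},\qquad \nu\kappa_i'\ge-\kappa_i^2-b\kappa_i . \tag{16}$$

We first show that if $\kappa_i$ attains a value $K\ge4$, then $\kappa_{i+1}$ attains $K/16$. Let $\kappa_i(\tau_0)=K$. While $\kappa_i\ge b$, (16) gives $(1/\kappa_i)'\le2/\nu$. So $\kappa_i\ge K/2$ on $J=[\tau_0,\tau_0+\nu/(2K)]$. If $\kappa_{i+1}<K/16$ throughout $J$, then $\nu\kappa_{i+1}'\ge\kappa_i^2/2\ge K^2/8$ on $J$. The nonnegative function $\kappa_{i+1}$ would then increase by at least $K/16$ across $J$, a contradiction.

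Next define the decreasing function $I(a)=2\int_0^\infty e^{-2t}\kappa_0(a+t)\,dt$ for $a>0$. It satisfies

$$I'(a)\ge-\frac{2\nu}a,\qquad I(a)\le2\int_a^\infty\kappa_0\le2\nu\log\Big(1+\frac\nu a\Big). \tag{17}$$

Since $1\le y_1\le I(\theta)$, (17) gives $\nu/\theta>4$. Hence $\kappa_1(2\theta)\ge\nu/(4\theta)$. Put $K_i=16^{1-i}\nu/(4\theta)$. By (17),

$$I(\nu/K_i)\ge I(\theta)-2\nu\log(16^i/4)\ge y_1-6\nu i+2\nu\log4 . \tag{18}$$

If $K_i\ge1/4$, induction shows that $\kappa_i(\tau_0)=K_i$ for some $\tau_0$. Comparison in (16) then gives $\kappa_i(\tau_0+t)\ge\kappa_0(\nu/K_i+t)$ for $t\ge0$. So $y_i\ge I(\nu/K_i)$, and (18) proves the claim. If $K_i<1/4$, then $I(\nu/K_i)\le2\nu\log4$ by (17), and (18) gives $y_1-6\nu i\le0\le y_i$. ∎

## Appendix C Proof of Theorem 3

After a linear change of state coordinates, $Q=I_n$. We may assume $\delta\le1$, and we put $\delta'=\delta/7$. In Steps 1–5, $\varsigma=0$.

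**Step 1: An expensive half-space.** A controllable pair is feedback equivalent to $\operatorname{rank}B$ decoupled chains of integrators (Brunovský 1970). Since $\operatorname{rank}B<n$, one chain has length $d\ge2$. Let $\xi$ be its first coordinate and put $z=(\frac d{dt}+1)^{d-2}\xi$. Then $z$ and $\dot z$ are independent linear functions of $x$, while $\ddot z$ depends on $u$. Fix $x_0$ with $z=2$ and $\dot z=0$.

For $\epsilon>0$, define $c$ by $c^Tx=-(\dot z+\epsilon z)$. Then $B^Tc\ne0$ and $c^Tx_0<0$. Choose a gain $K$ that stabilizes the other chains and imposes $(\frac d{dt}+1)^{d-1}(\frac d{dt}+\epsilon)\xi=0$. The matrix $A_K=A-BK$ is Hurwitz, and

$$A_K^Tc=-c . \tag{19}$$

A trajectory from $x_0$ that remains in $\{c^Tx\le\epsilon\}$ satisfies $z+1\ge3e^{-\epsilon t}$. It therefore has $z\ge1$ for a time at least $\log(3/2)/\epsilon$. Fix $\epsilon$ so small that every such trajectory costs more than $MV^*(x_0)$.

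Let $L$ be one plus the cost of $-Kx$ from $x_0$, and put $E=\{V^*\le L+1\}$. Put $\beta_-=\epsilon/2$, and choose $\beta_+>\beta_-$ with $E\subset\{c^Tx\le\beta_+\}$.

**Step 2: Penalized problems.** For $k\ge1$ and $\beta>0$, define

$$r_\beta(x)=k^2(c^Tx-\beta)_+^2,\qquad \varphi_\beta(x)=\inf_u\int_0^\infty\big(|x_t|^2+|u_t|^2+r_\beta(x_t)\big)dt .$$

Write $u=-Kx+v$ with $v\in L^2$. The trajectory and the control are then bounded linear functions of $(x,v)$ with values in $L^2$. The objective is finite and jointly convex in $(x,v,\beta)$. It is differentiable in $x$, with second differences bounded uniformly in $v$.

Hence $\varphi_\beta$ is convex and semiconcave, so it has a Lipschitz gradient. It is also convex, and thus continuous, in $\beta$. Pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of their gradients (Rockafellar 1970, Theorem 25.7). So $\nabla\varphi_\beta(x)$ is jointly continuous in $(x,\beta)$.

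Dynamic programming gives

$$\tfrac14|B^T\nabla\varphi_\beta|^2-\nabla\varphi_\beta\cdot Ax-|x|^2=r_\beta, \tag{20}$$

and the feedback $\bar u_\beta=-\frac12B^T\nabla\varphi_\beta$ is optimal. The function $\varphi_\beta$ is nonincreasing in $\beta$ and is at least $V^*$. It equals $V^*$ on every sublevel set of $V^*$ contained in $\{c^Tx\le\beta\}$. In particular, $\varphi_{\beta_+}=V^*$ on $E$, and all $\varphi_\beta$ with $\beta\ge\beta_-$ equal $V^*$ on a common neighborhood of the origin.

Put $\eta=\delta'\beta_-/|c|$. For $\beta\in[\beta_-,\beta_+]$, define

$$Z_\beta=\{x:\ \varphi_\beta(x)\le L,\ \ c^Tx\le\beta+\eta/k\}.$$

These sets are compact and convex, increase with $\beta$, and lie in the interior of $E$. They contain $0$ in their interior. They also contain $x_0$ in their interior, because by (19) the policy $-Kx$ incurs no penalty from $x_0$. On $Z_\beta$ we have $r_\beta\le\eta^2$, and $r_\beta$ vanishes for $|x|\le\beta_-/|c|$. Therefore

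$$r_\beta\le\delta'^2|x|^2\quad\text{on }Z_\beta . \tag{21}$$

**Step 3: The wall repels.** We show that, for large $k$ and all $\beta\in[\beta_-,\beta_+]$,

$$c^T(Ax+B\bar u_\beta(x))<0\quad\text{if }x\in Z_\beta\text{ and }c^Tx=\beta+\eta/k . \tag{22}$$

In this step, $C$ denotes constants independent of $k$ and $\beta$. An optimal trajectory from $Z_\beta$ remains in $\{\varphi_\beta\le L\}\subset E$. Along it, put $s=c^Tx_t-\beta$ and $\pi=\nabla\varphi_\beta(x_t)$. Differentiating the objective in the initial state, at the optimal $v$, gives

$$\pi(t)=\int_t^\infty e^{A_K^T(t'-t)}\big(2x-2K^Tu+2k^2s_+c\big)(t')\,dt' . \tag{23}$$

By (19) and Cauchy–Schwarz, $\pi$ is within distance $C$ of a multiple of $c$. Since $B^Tc\neq0$, this gives $|\pi|\le C(1+|B^T\pi|)$. Equation (20) then yields $|\pi|\le C(1+ks_+)$.

Differentiating (23) and using $2u=-B^T\pi$ gives $-\dot\pi=A^T\pi+2x+2k^2s_+c$. Since $\dot s=c^TAx-\frac12c^TBB^T\pi$, we obtain

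$$\ddot s\ge|B^Tc|^2k^2s_+-C(1+ks_+).$$

Fix $k$ so large that $\eta/k\le\epsilon/2$ and that the right-hand side is at least one whenever $ks\ge\eta$. If $\dot s\ge0$ at a time when $ks=\eta$, then $s$ grows without bound afterwards. This is impossible in $E$, so (22) holds.

**Step 4: Smooth policies with a prescribed cost.** Fix $\beta\in[\beta_-,\beta_+]$ and let $\gamma>0$ be small. Mollifying $\varphi_\beta-V^*$ gives a smooth function $\tilde\varphi$ that equals $V^*$ near the origin and satisfies $|\nabla\tilde\varphi-\nabla\varphi_\beta|\le\gamma^2|x|$ on $E$. Put

$$\psi_\beta=(1+\gamma)\tilde\varphi,\qquad \varrho=\tfrac14|B^T\nabla\psi_\beta|^2-\nabla\psi_\beta\cdot Ax-|x|^2 .$$

By (20), on $E$,

$$\varrho=(1+\gamma)r_\beta+\gamma|x|^2+\gamma(1+\gamma)|\bar u_\beta|^2+O(\gamma^2|x|^2).$$

For small $\gamma$, it follows that $\varrho>0$ on $E\setminus\{0\}$ and, by (21), that $\varrho\le4\delta'^2|x|^2$ on $Z_\beta$. Define on $E$

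$$v_\beta=-\tfrac12B^T\nabla\psi_\beta-\sqrt\varrho\,\frac{B^Tc}{|B^Tc|}.$$

This map is smooth away from the origin. Completing the square gives

$$|x|^2+|v_\beta|^2+\nabla\psi_\beta\cdot(Ax+Bv_\beta)=0 . \tag{24}$$

Fix $\gamma=\gamma(\beta)$ small enough that the following three properties also hold.

(a) On $Z_\beta$, $|\frac12B^T\nabla\psi_\beta+\bar u_\beta|\le\delta'|x|$, and hence $|v_\beta-\bar u_\beta|\le3\delta'|x|$.

(b) Inequality (22) holds for $v_\beta$. Indeed, it holds for $-\frac12B^T\nabla\psi_\beta$ by compactness, and the remaining term of $v_\beta$ points inward.

(c) Near the origin, $v_\beta$ is positively homogeneous of degree one, and its Jacobian is within $1/(4\|P^*B\|)$ of $-K^*$. Indeed, $\varrho=\gamma(|x|^2+(1+\gamma)|K^*x|^2)$ there.

By (20) and (a), the derivative of $\varphi_\beta$ along $\dot x=Ax+Bv_\beta$ is at most $-(1-9\delta'^2)|x|^2$ on $Z_\beta$. Together with (b), this shows that $Z_\beta$ is forward invariant and that its trajectories tend to the origin. By (24), *the unpenalized cost of $v_\beta$ on $Z_\beta$ is exactly $\psi_\beta$.*

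**Step 5: The run.** By Step 2, we can choose $N\ge2$ and $\beta_+=\beta_1\ge\beta_2\ge\cdots$, with $\beta_i=\beta_-$ for $i\ge N$, such that

$$|\bar u_{\beta_{i+1}}-\bar u_{\beta_i}|\le\delta'|x|\quad\text{on }E. \tag{25}$$

Call a policy *regular* if it is smooth on $X$, has property (c), equals $-K^*x$ outside a bounded set, and is globally exponentially stabilizing.

For a regular policy, the Jacobian $J_t$ of the flow decays exponentially, uniformly in the initial state. To see this, note that outside a compact annulus the variational equation contracts in the norm defined by $P^*$. Inside the annulus its coefficients are bounded, and the time spent there is uniformly bounded. Since

$$V_u-V^*=\int_0^\infty|u(x_t)+K^*x_t|^2\,dt,$$

and $u+K^*x$ is Lipschitz with bounded support, it follows that $\nabla(V_u-V^*)$ is bounded.

We construct regular policies $u_i$, with costs that are smooth on $X$, such that

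$$|p_i-\bar u_{\beta_i}|\le\delta'|x|\quad\text{on }Z_{\beta_i}. \tag{26}$$

The policy $u_1=-K^*x$ qualifies. Given $u_i$, write $\beta=\beta_{i+1}$. Since $Z_\beta\subset Z_{\beta_i}$, properties (a), (25) and (26) give $|v_\beta-p_i|\le5\delta'|x|$ on $Z_\beta$. Also $|p_i+K^*x|\le\delta'|x|$ for large $|x|$, because the left-hand side is bounded.

Using two smooth cutoffs, we can therefore modify $p_i$ into a policy $u_{i+1}$ that equals $v_\beta$ near $Z_\beta$, equals $-K^*x$ outside a bounded set, and satisfies

$$|u_{i+1}-p_i|\le6\delta'|x|\quad\text{on }X. \tag{27}$$

Along $u_{i+1}$, inequality (12) gives $\dot V_i\le-(1-36\delta'^2)|x|^2$. As $V_i$ is bounded above and below by positive multiples of $|x|^2$, the policy $u_{i+1}$ is globally exponentially stabilizing. It is thus regular.

By Step 4, $V_{i+1}=\psi_\beta$ on $Z_\beta$. Every trajectory enters the interior of $Z_\beta$ in finite time and never reaches the origin, so $V_{i+1}$ is smooth on $X$. Since $Z_\beta$ is the closure of its interior, $\nabla V_{i+1}=\nabla\psi_\beta$ on $Z_\beta$. Property (a) now gives (26) for $i+1$, completing the induction.

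Take $\hat p_i=u_{i+1}$. Then (27) implies (6). For $i\ge N$, the trajectory from $x_0$ remains in $Z_{\beta_-}\subset\{c^Tx\le\epsilon\}$, so $V_i(x_0)>MV^*(x_0)$ by Step 1. All these costs coincide with the continuous function $\psi_{\beta_-}$ near $x_0$. This proves (i).

**Step 6: Small noise.** Fix a regular policy $u$. Let $x_t^\varsigma$, $J_t^\varsigma$ and $V^\varsigma$ denote the solution of (11) from $x\ne0$, its mean-square derivative in $x$, and the cost. The derivative exists because the coefficients are globally Lipschitz and are smooth away from the origin, which is never reached.

The coefficients have bounded first derivatives and second derivatives of order $1/|x|$. On any fixed interval $[0,T]$, Gronwall's inequality therefore gives, uniformly in $x\ne0$ and $\varsigma\le1$,

$$|x|^{-2}\,\mathbb E|x_t^\varsigma-x_t^0|^2+\mathbb E\|J_t^\varsigma-J_t^0\|^2\le C_T\,\varsigma^2 . \tag{28}$$

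By Step 5, choose $T$ with $|x_T^0|\le|x|/4$ and $\|J_T^0\|\le1/4$ for all $x$. For small $\varsigma$, (28) gives $\mathbb E|x_T^\varsigma|^2\le|x|^2/4$ and $\mathbb E\|J_T^\varsigma\|^2\le1/4$. By the Markov property, both moments decay exponentially, uniformly for small $\varsigma$.

The function $\ell_u(x)=|x|^2+|u(x)|^2$ has a Lipschitz gradient that vanishes at the origin. Hence

$$\nabla V^\varsigma(x)=\mathbb E\int_0^\infty(J_t^\varsigma)^T\nabla\ell_u(x_t^\varsigma)\,dt,$$

and the tails of this integral, divided by $|x|$, are uniformly small. With (28), this gives

$$\sup_{x\neq0}\frac{|\nabla V^\varsigma(x)-\nabla V^0(x)|}{|x|}\to0,\qquad V^\varsigma(x_0)\to V^0(x_0)\qquad(\varsigma\to0). \tag{29}$$

The $C^1$ function $V^\varsigma$ solves (2) in the sense of distributions. On $X$, the noise fields span the range of $B$, and their iterated brackets with the drift add the ranges of $AB,A^2B,\dots$. By controllability these span $\mathbb R^n$. Under this bracket condition, distributional solutions with smooth data are smooth (Hörmander 1967). So $u$ is admissible for the noisy problem.

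Apply (29) to the finitely many policies $u_1,\dots,u_N$. The slack between $6\delta'$ in (27) and $\delta=7\delta'$ preserves (6) for small $\varsigma$, and the strict inequality at $x_0$ is also preserved. This proves (ii). ∎
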